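# ON THE EXACT SCOPE OF THE FORMULAS OF CHOQUET AND VOLLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a locally convex space whose dual is quasi-complete or metrizable for some compatible topology. Let $g_1,\dots,g_n$ be proper lower semicontinuous convex functions on $X$, finite at a common point. We prove that Volle's formula

$$(*)\qquad \partial f(x)=\operatorname{co}\bigcup\{\partial f_k(x): f_k(x)=f(x)\}+\sum_{i=1}^n N(\operatorname{dom}f_i,x),\qquad f=\max_i f_i,$$

holds for all proper lower semicontinuous convex $f_i\le g_i$ if and only if two conditions are met. The domains of the $g_i$ must be in general position, and no continuous linear form may split into forms dominated by the $g_i$ unless all of them are continuous. We also obtain the converse of a theorem of Choquet. In a quasi-complete or metrizable locally convex space, a closed convex set $K$ not contained in a line satisfies Choquet's formula for all finite families of closed convex subsets if and only if it contains no line and is a face of its weak completion. In a Banach space, a barycentric version of $(*)$ holds for all families, finite or not, with envelope bounded by the support function of $K$ plus a constant, if and only if $K$ is such a face, has a bounded slice and has the Radon–Nikodým property.

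*Mathematics Subject Classification:* 49J52, 46A55, 46B22.
*Key words:* Subdifferential calculus, weakly complete convex sets, asymptotic cones.

## 1. Introduction

Let $X$ be a real Hausdorff locally convex space with dual $U$. We write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions on $X$, and $N(D,x)$ for the normal cone to $D$ at $x$. A convex set is *pointed* if it contains no line. For $f_1,\dots,f_n\in\Gamma(X)$, Volle [19] established $(*)$ at every $x\in\operatorname{dom}f$ under either of two hypotheses:

(A) $f_1,\dots,f_{n-1}$ are finite and continuous at a point of $\operatorname{dom}f_n$;

(B) the epigraph of the conjugate $f^*$ is weak\* complete and pointed.

(Lower semicontinuity is not needed under (A).) The second result rests on a theorem of Choquet [7]. If $C_1,\dots,C_n$ are nonempty closed convex subsets of a weakly complete pointed convex set, then

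$$\overline{\operatorname{co}}\bigcup_{i=1}^n C_i=\operatorname{co}\bigcup_{i=1}^n C_i+\sum_{i=1}^n\operatorname{as}C_i,\tag{1}$$

where $\operatorname{as}C$ is the asymptotic cone of $C$.

Both (A) and (B) persist when the $f_i$ are replaced by smaller members of $\Gamma(X)$. Our purpose is to find the weakest hypothesis with this property. Theorem 1 does so for $(*)$ and for the sum rule, and Theorem 2 does so for (1) and for the closedness of sums. Theorem 3 treats infinite families in the duality between a Banach space and its dual. All three theorems describe validity for all minorants, or all subsets, of given data. A single family may satisfy $(*)$ without satisfying our conditions.

Sufficient conditions are plentiful; see [2], [10], [20]. For an individual pair of functions, the dual closedness conditions of [3], [5] reduce the calculus rules to the closedness of a convex hull or a sum, which is the property studied here. The closest converse results are those of Adly, Ernst and Théra [1], on Dieudonné's closedness theorem in reflexive spaces, and of Ernst and Théra [12], on the interiority condition for the sum rule in Banach spaces. In those settings the question is one of position or of behaviour at infinity. In general there is a second obstruction, which lies in the weak completion, and the main point below is that it can always be detected by closed convex subsets.

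Let $\widehat U$ be the algebraic dual of $X$, with the topology of pointwise convergence. It is the weak completion of $U$. For a nonempty convex set $K\subset U$ we denote by $\sigma_K$ the support function, by $b(K)=\operatorname{dom}\sigma_K$ the barrier cone, and by

$$\widehat K=\{\xi\in\widehat U:\ \xi\le\sigma_K\}$$

the closure of $K$ in $\widehat U$. Thus a closed convex set $K$ is weakly complete exactly when $\widehat K=K$. It is a *face* of $\widehat K$ if every segment of $\widehat K$ whose relative interior meets $K$ lies in $K$. Continuous linear maps $U\to\mathbb R^m$ are extended to $\widehat U$ by continuity. The dimension of a set is that of its affine hull, and ri denotes relative interior.

The necessity statements use the following assumption.

(H) *Some locally convex topology on $U$ with dual $X$ is quasi-complete or metrizable.*

It holds if $X$ is barrelled, and also if $X$ is the dual of a normed space and carries its weak\* topology. We shall need three observations. The second is the criterion of Šmulian and Dieudonné [9].

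**LEMMA.** a) *Let $K\subset U$ be convex and $\pi:U\to\mathbb R^m$ be continuous and linear. Let $\xi\in\widehat K$, $w\in K$ with $\pi w\in\operatorname{ri}\pi(K)$, and $0<\varepsilon<1$. Put $\xi'=(1-\varepsilon)w+\varepsilon\xi$ and $S=\{u\in K:\pi u=\pi\xi'\}$. Then $\pi\xi'\in\operatorname{ri}\pi(K)$ and $\xi'\in\widehat S$.*

b) *Assume (H). A bounded closed convex set $F\subset U$ which is not weakly compact contains a decreasing sequence of nonempty closed convex sets with empty intersection.*

c) *Let $g\in\Gamma(X)$ be finite at $0$, let $r>-g(0)$, and put $K=\{g^*\le r\}$. Then*

$$\sigma_K(x)=\inf_{\lambda>0}\lambda\big(g(x/\lambda)+r\big).\tag{2}$$

*In particular $b(K)=\bigcup_{\lambda>0}\lambda\operatorname{dom}g$, and $\widehat K$ consists of the linear forms $\xi\le g+r$.*

**PROOF.** a) Since $\pi\xi$ is in the closure of $\pi(K)$, the point $p=\pi\xi'$ is in $\operatorname{ri}\pi(K)$. Let $x\in b(S)$. The concave function $q\mapsto\sup\{\langle x,u\rangle:u\in K,\ \pi u=q\}$ is finite at $p$. Hence it is finite on $\pi(K)$ and has a supergradient $\ell$ at $p$. The inequality $\langle x,u\rangle\le\sigma_S(x)+\ell(\pi u-p)$ extends from $K$ to $\widehat K$, and gives $\xi'(x)\le\sigma_S(x)$.

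b) Suppose there is no such sequence. Then $F$ is complete for the topology in (H). In the metrizable case, this follows by considering the closed convex hulls of the tails of a Cauchy sequence. The sets $\{u\in F:\langle x,u\rangle\ge\sigma_F(x)-1/k\}$ show that every $x\in X$ attains its supremum on $F$. By James's theorem [14], a bounded complete convex set with this property is weakly compact.

c) The inequality $\le$ is Fenchel's inequality. Let $x\in b(K)$. Since $\inf g^*=-g(0)<r$, Slater's condition gives $\lambda_0\ge0$ such that $\langle x,u\rangle-\lambda_0(g^*(u)-r)\le\sigma_K(x)$ on $\operatorname{dom}g^*$. For $\lambda>\lambda_0$, using $g^*\ge-g(0)$ and $g^{**}=g$, we obtain

$$\lambda(g(x/\lambda)+r)\le\sigma_K(x)+(\lambda-\lambda_0)(g(0)+r).$$

Let $\lambda$ decrease to $\lambda_0$. ∎

## 2. A general criterion

Let $K_1,\dots,K_n$, $n\ge2$, be nonempty closed convex subsets of $U$. We consider two properties:

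(P1) formula (1) holds for all nonempty closed convex sets $C_i\subset K_i$;

(P2) $C_1+\dots+C_n$ is closed for all nonempty closed convex sets $C_i\subset K_i$.

We compare them with two conditions:

(I1) for all $x_1,\dots,x_n\in X$ there is $z\in X$ with $z+x_i\in b(K_i)$ for every $i$;

(I2) if $\xi_i\in\widehat K_i$ and $\xi_1+\dots+\xi_n\in U$, then every $\xi_i$ belongs to $U$.

Condition (I1) passes to subsets and subfamilies. Given $x\in X$ and an index $j$, it provides $z$ with $z+x\in b(K_j)$ and $z\in b(K_i)$ for $i\ne j$. There is then a constant $c$ such that

$$\langle x,u_j\rangle\le c-\Big\langle z,\sum_i u_i\Big\rangle\quad\text{whenever } u_i\in\lambda_iK_i,\ 0\le\lambda_i\le1.\tag{3}$$

**PROPOSITION 1.** *Conditions (I1) and (I2) together imply (P1) and (P2).*

**PROOF.** Consider nets $u_i^\beta=\lambda_i^\beta c_i^\beta$, with $c_i^\beta\in C_i$ and $\lambda_i^\beta\in[0,1]$, such that $\sum_iu_i^\beta$ converges weakly to $y\in U$. By (3), each net $\langle x,u_i^\beta\rangle$ is eventually bounded. Along a universal subnet we therefore have $\lambda_i^\beta\to\lambda_i$ and $u_i^\beta\to\xi_i\in\widehat U$.

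Fix $k_i\in K_i$. The points $\xi_i+(1-\lambda_i)k_i$ belong to $\widehat K_i$ and their sum belongs to $U$. So $\xi_i\in U$ by (I2). It follows that $\xi_i\in\lambda_iC_i$ if $\lambda_i>0$, and $\xi_i\in\operatorname{as}C_i$ if $\lambda_i=0$.

Taking all $\lambda_i^\beta=1$ gives (P2). Taking $\sum_i\lambda_i^\beta=1$ gives the inclusion $\subset$ in (1). The other inclusion always holds. ∎

The next statement is the main step.

**PROPOSITION 2.** *Assume (H) and (I1). Then each of (P1), (P2) implies (I2).*

**PROOF.** Suppose that $\xi_1,\dots,\xi_n$ violate (I2). Number them so that $\xi_i\notin U$ exactly for $i\le m$. Then $m\ge2$, the sum $\xi_1+\dots+\xi_m$ is in $U$, and $K_1,\dots,K_m$ are infinite dimensional.

*Step 1. We may assume that $K_1,\dots,K_m$ satisfy (P2).* If the whole family satisfies (P2), take singletons for the indices $j>m$.

Suppose instead that (P1) holds. Fix $w_j\in K_j$ for $j>m$. Choose $w_i\in K_i$, $i\le m$, linearly independent modulo the span of these $w_j$. There is a continuous linear $\pi:U\to\mathbb R^m$ which vanishes at the $w_j$, $j>m$, and maps $w_1,\dots,w_m$ to a basis. Moving each $w_i$ slightly within $K_i$, we may suppose that $\pi w_i\in\operatorname{ri}\pi(K_i)$.

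For small $\varepsilon>0$ put $\xi_i'=(1-\varepsilon)w_i+\varepsilon\xi_i$. The vectors $e_i=\pi\xi'_i$ still form a basis. Put $K_i'=K_i\cap\{\pi=e_i\}$. By part a) of the lemma $\xi_i'\in\widehat{K_i'}\setminus U$, and $\sum_{i\le m}\xi_i'\in U$.

Let $C_i\subset K_i'$ be nonempty, closed and convex, and let $y$ be in the closure of $C_1+\dots+C_m$. Applying (1) to $C_1,\dots,C_m$ and the singletons $\{w_j\}$, we get

$$\frac ym=\sum_{i\le m}\lambda_ic_i+\sum_{j>m}\lambda_jw_j+\sum_{i\le m}d_i .$$

Here the $\lambda$'s are convex coefficients, $c_i\in C_i$, and $d_i\in\operatorname{as}C_i\subset\ker\pi$. Applying $\pi$ gives $\lambda_i=1/m$ for $i\le m$, so the other coefficients vanish. Hence $y=\sum_{i\le m}(c_i+md_i)\in C_1+\dots+C_m$. We replace $K_i,\xi_i$ by $K_i',\xi_i'$.

*Step 2. A fibre of the addition is not weakly compact.* Choose $\psi\in X$ nonconstant on $K_1$. Apply part a) of the lemma again, with $\pi=\psi$. After a further modification of the $\xi_i$, we may suppose that

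$$\xi_i\in\widehat S_i\setminus U,\qquad S_i=K_i\cap\{\psi=\alpha_i\},\qquad\alpha_i\in\operatorname{ri}\psi(K_i),$$

and that $y=\xi_1+\dots+\xi_m\in U$. Put

$$S=S_2+\dots+S_m,\qquad F=S_1\cap(y-S).$$

The convex set $F$ is closed by (P2) and bounded by (3).

Let $x\in X$ and $\rho<\xi_1(x)$, and put $A=\{u\in S_1:\langle x,u\rangle\ge\rho\}$. Since $\xi_1\in\widehat A$, the point $y$ lies in the closure of $A+S$. This sum is closed by (P2), so $A$ meets $F$. Thus $F\neq\emptyset$ and $\xi_1\le\sigma_F$. As $\xi_1\in\widehat F\setminus U$, the set $F$ is not weakly compact.

*Step 3. A sum which is not closed.* By part b) of the lemma, there are nonempty closed convex sets $F\supset F_1\supset F_2\supset\cdots$ with empty intersection. Choose $a_k\in F_k$. Since $\alpha_1\in\operatorname{ri}\psi(K_1)$, there is $v\in K_1$ with $\delta=\psi(v)-\alpha_1>0$. Set

$$b_k=a_k+\frac{v-a_k}{k},\qquad C=\overline{\operatorname{co}}\{b_k:k\ge1\}\subset K_1.$$

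We have $y-a_k\in S$ and $b_k-a_k\to0$, so $y$ is in the closure of $C+S$. By (P2), $y=c+s$ with $c\in C$ and $s\in S$. Necessarily $\psi(c)=\alpha_1$.

Write $c$ as the limit of a net of convex combinations $\sum_kt_k^\beta b_k$. As $\psi(b_k)=\alpha_1+\delta/k$, the numbers $\tau^\beta=\sum_kt_k^\beta/k$ tend to $0$. Now

$$\sum_kt_k^\beta(b_k-a_k)\in\tau^\beta(v-F),\qquad\sum_{k<N}t_k^\beta\le N\tau^\beta .$$

Since $F$ is bounded, $c$ is a limit of convex combinations of the $a_k$ with $k\ge N$. So $c\in F_N$ for every $N$, a contradiction. ∎

We now turn to functions.

**THEOREM 1.** *Assume (H). Let $g_1,\dots,g_n\in\Gamma(X)$, $n\ge2$, be finite at a common point. The following are equivalent.*

a) *Formula $(*)$ holds for all $f_i\in\Gamma(X)$ with $f_i\le g_i$, at every point of $\bigcap_i\operatorname{dom}f_i$.*

b) *The rule $\partial(f_1+\dots+f_n)(x)=\partial f_1(x)+\dots+\partial f_n(x)$ holds for the same functions and points.*

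c) *The following two conditions hold.*

(Q1) *For all $x_1,\dots,x_n\in X$ there is $t>0$ such that $\bigcap_i(\operatorname{dom}g_i-tx_i)\ne\emptyset$.*

(Q2) *If $\xi_1,\dots,\xi_n$ are linear forms on $X$, each $\xi_i-g_i$ is bounded above, and $\sum_i\xi_i$ is continuous, then every $\xi_i$ is continuous.*

*Condition* c) *implies* a) *and* b) *without (H).*

**PROOF.** After a translation, we may assume that all the $g_i$ are finite at $0$.

Assume c). We check (I1) and (I2) for the sets $\operatorname{epi}g_i^*\subset U\times\mathbb R$. The barrier cone of $\operatorname{epi}g_i^*$ contains $(w,-\lambda)$ whenever $\lambda>0$ and $w\in\lambda\operatorname{dom}g_i$. Given $(x_i,s_i)\in X\times\mathbb R$, condition (Q1) yields $z$ with $z+x_i\in\lambda\operatorname{dom}g_i$ for all large $\lambda$. So $(z,s)+(x_i,s_i)$ is in the barrier cone when $-s$ is large, and (I1) holds. A point $(\xi_i,r_i)$ of the weak completion of $\operatorname{epi}g_i^*$ satisfies $\xi_i\le g_i+r_i$, so (I2) follows from (Q2).

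Proposition 1 therefore applies to the subsets $\operatorname{epi}f_i^*\subset\operatorname{epi}g_i^*$. We conclude as in [19]. Recall that $\operatorname{epi}f^*=\overline{\operatorname{co}}\bigcup_i\operatorname{epi}f_i^*$ and $\operatorname{as}\operatorname{epi}f_i^*=\operatorname{epi}\sigma_{\operatorname{dom}f_i}$. If $y\in\partial f(x)$, then (1) gives

$$(y,\langle x,y\rangle-f(x))=\sum_i\lambda_i(y_i,r_i)+\sum_i(z_i,s_i),$$

with convex coefficients $\lambda_i$, $r_i\ge f_i^*(y_i)$ and $s_i\ge\sigma_{\operatorname{dom}f_i}(z_i)$. Hence

$$\sum_i\lambda_i\big(r_i-\langle x,y_i\rangle+f(x)\big)+\sum_i\big(s_i-\langle x,z_i\rangle\big)=0 .$$

Every term is nonnegative, so every term vanishes. Thus $z_i\in N(\operatorname{dom}f_i,x)$ for all $i$. Also $f_i(x)=f(x)$ and $y_i\in\partial f_i(x)$ whenever $\lambda_i>0$. The reverse inclusion in $(*)$ always holds, and a) follows.

Likewise, $\operatorname{epi}(\sum_if_i)^*$ is the closure of $\sum_i\operatorname{epi}f_i^*$, and this sum is closed by (P2). The same use of Fenchel's inequality gives b).

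Conversely, assume a) or b). Fix any $r>\max_i(-g_i(0))$ and put $K_i=\{g_i^*\le r\}$. For nonempty closed convex $C_i\subset K_i$, the functions $\sigma_{C_i}-r$ are minorants of the $g_i$. At the origin, a) for these functions is (1), and b) says that $\sum_iC_i$ is closed. So the $K_i$ satisfy (P1) or (P2).

Suppose that (I1) fails. The tuples $(x_i)$ for which the required $z$ exists form a convex cone. So (I1) already fails for a tuple with a single nonzero entry, say $(v,0,\dots,0)$. By homogeneity, $x+tv\notin b(K_1)$ for all $t>0$ and all $x\in B=\bigcap_{i\ge2}b(K_i)$. Define

$$f_1(x)=\min_{0\le t\le1}\big(\sigma_{K_1}(x+tv)-\sqrt t\,\big)-r,\qquad f_i=\sigma_{K_i}-r-1\quad(i\ge2).$$

These functions belong to $\Gamma(X)$; for $f_1$, lower semicontinuity follows from the compactness of $[0,1]$. They satisfy $f_i\le g_i$, and $f_1=\sigma_{K_1}-r$ on $B$.

Both $\max_if_i$ and $\sum_if_i$ are infinite outside $B$, so both have subgradients at $0$. But $f_1(-tv)\le f_1(0)-\sqrt t$ for $0<t\le1$, so $\partial f_1(0)=\emptyset$. Moreover $1$ is the only active index at $0$. This contradicts both a) and b).

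Hence (I1) holds, and Proposition 2 gives (I2). Since $r$ can be arbitrarily large, part c) of the lemma converts these conditions into (Q1) and (Q2). ∎

**REMARK.** Hypothesis (A) implies (Q1) and (Q2) for $g_i=f_i$, because a linear form bounded above on a nonempty open set is continuous.

Under (B), take $g_i=f$. Completeness says that every linear form $\xi$ with $\xi-f$ bounded above is continuous, which gives (Q2). Pointedness then says that the affine hull of $\operatorname{dom}f$ is $X$, which gives (Q1).

In Fréchet spaces, (Q1) is a classical sufficient condition for the sum rule (see [20]), so there it implies (Q2). The second condition matters in dualities such as $(L^\infty,L^1)$, where it says that singular parts of multipliers cannot cancel. Its sufficiency belongs to a familiar line of argument; compare [18].

## 3. Application to closed convex hulls

For sets, low dimensions produce exceptions: two opposite half-lines satisfy (P1) and (P2), but not (I1). A restriction on the dimension removes them.

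**THEOREM 2.** *Assume (H). Let $K_1,\dots,K_n$, $n\ge2$, be nonempty closed convex subsets of $U$, each of which is bounded or has dimension at least $2n$. Then (P1) and (P2) are equivalent, and they hold if and only if (I1) and (I2) hold.*

**PROOF.** By Propositions 1 and 2, it remains to show that both (P1) and (P2) fail if (I1) fails for some $x_1,\dots,x_n$.

Choose a continuous linear $\pi:U\to\mathbb R^m$ having the $x_i$ among its coordinates, and such that $\dim\pi(K_i)\ge2n$ whenever $K_i$ is unbounded. Let $\Omega$ be the weak closure in $U\times(\mathbb R^m)^n$ of

$$\Big\{\Big(\sum_iu_i,\ \pi u_1,\dots,\pi u_n\Big):u_i\in K_i\Big\}.$$

Let $\Lambda$ be the convex cone of tuples $(\ell_i)$ of linear forms on $\mathbb R^m$ for which some $z\in X$ satisfies $z+\ell_i\pi\in b(K_i)$ for all $i$. It is not the whole space. So there is $d=(d_i)\ne0$ with $\sum_i\ell_i(d_i)\le0$ on $\Lambda$. A form $(z,\ell_1,\dots,\ell_n)$ bounded above on $\Omega$ has $(\ell_i)\in\Lambda$, and therefore

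$$(0,d)\in\operatorname{as}\Omega.\tag{4}$$

The cone $\Lambda$ contains all constant tuples, so $\sum_id_i=0$. If $K_i$ is bounded, $\Lambda$ contains all tuples supported on the index $i$, so $d_i=0$. We may thus suppose that $d_1\ne0$ and that $K_1$ is unbounded.

Fix $u_i\in K_i$ for $i\ge2$. The span $L$ of all the $d_i$ and of the vectors $\pi u_i-\pi u_2$, $i\ge 2$, has dimension at most $2n-3$. Hence there are $u_1,v_1\in K_1$ whose images in $\mathbb R^m/L$, together with the common image of $u_2,\dots,u_n$, are affinely independent. We can therefore choose a linear form $\psi$ on $\mathbb R^m$, vanishing on $L$, such that

$$\psi(v_1)>\psi(u_1),\qquad\psi(u_i)>\psi(u_1)\quad(i\ge2).$$

Here and below, forms on $\mathbb R^m$ act on $U$ through $\pi$.

Let $i\ge2$. If $\psi$ is constant on $K_i$, put $v_i=u_i$. Otherwise, move $u_i$ slightly within $K_i$, preserving the inequality above, so that some $v_i\in K_i$ has $\psi(v_i)>\psi(u_i)$. Put $\alpha_i=\psi(u_i)$ for all $i$, and choose a form $\theta$ on $\mathbb R^m$ with $\theta(d_1)=1$. Consider the closed convex sets

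$$C_1=\{u\in K_1:\psi(u)\ge\alpha_1+e^{-\theta(u)}\},\qquad C_i=\{u\in K_i:\psi(u)\ge\alpha_i\}\quad(i\ge2).$$

We claim that

$$\sum_i\lambda_iu_i\in\operatorname{cl}\sum_i\lambda_iC_i\qquad\text{for all }\lambda_1,\dots,\lambda_n>0.\tag{5}$$

Let $0<\varepsilon<1$, $w_i=(1-\varepsilon)u_i+\varepsilon v_i$, and $\eta=\min_i\lambda_i$. For $t>0$, (4) provides nets $z_i^\beta\in K_i$ with $\sum_iz_i^\beta\to\sum_iw_i$ weakly and $\pi z_i^\beta\to\pi w_i+td_i$. The points

$$c_i^\beta=w_i+\frac{\eta}{\lambda_i}(z_i^\beta-w_i)\in K_i$$

satisfy

$$\sum_i\lambda_ic_i^\beta\to\sum_i\lambda_iw_i,\qquad\psi(c_i^\beta)\to\psi(w_i),\qquad\theta(c_1^\beta)\to\theta(w_1)+t\eta/\lambda_1.$$

We have $\psi(w_i)>\alpha_i$, except for those $i\ge2$ where $\psi$ is constant on $K_i$, and for these $C_i=K_i$. If $t$ is large, it follows that eventually $c_i^\beta\in C_i$ for every $i$. Letting $\varepsilon\to0$ proves (5).

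With all $\lambda_i=1$, (5) puts $\sum_iu_i$ in the closure of $\sum_iC_i$. But $\psi>\sum_i\alpha_i$ on that sum, so (P2) fails. Letting $(\lambda_i)$ tend to $(1,0,\dots,0)$ puts $u_1$ in $\overline{\operatorname{co}}\bigcup_iC_i$. But $\psi>\alpha_1$ on the right side of (1), so (P1) fails. ∎

Taking all the $K_i$ equal, we obtain the converse of Choquet's theorem.

**COROLLARY 1.** *Assume (H), and let $K\subset U$ be a closed convex set not contained in a line. The following are equivalent.*

a) *Formula (1) holds for every finite family of nonempty closed convex subsets of $K$.*

b) *Formula (1) holds for every pair of such subsets.*

c) *The sum of any two closed convex subsets of $K$ is closed.*

d) *$K$ is pointed and is a face of $\widehat K$.*

*Condition* d) *implies the others without (H), and for $K$ of any dimension.*

**PROOF.** If $K$ is a face of $\widehat K$, then $K$ is pointed exactly when $\widehat K$ is. Moreover, $\widehat K$ is pointed exactly when $b(K)-b(K)=X$.

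Assume d). Write $x_i=p_i-q_i$ with $p_i,q_i\in b(K)$. Then $z=\sum_iq_i$ verifies (I1) for $n$ copies of $K$. If $\xi_i\in\widehat K$ have their sum in $U$, their mean lies in $K$, and the face property gives (I2). Proposition 1 yields a), b) and c).

Conversely, assume b) or c). If $K$ is infinite dimensional, Theorem 2 with $n=2$ gives $b(K)-b(K)=X$. It also shows that a segment of $\widehat K$ with midpoint in $K$ has its endpoints in $K$. This is d).

If $K$ is finite dimensional, then $\widehat K=K$. If it contained a line, it would contain an affine copy of $\mathbb R\times[0,1]$. The two sets $\{(s,t):0<t\le1,\ \pm st\ge1\}$ would then violate both b) and c). ∎

**COROLLARY 2.** *A Banach space $U$ is reflexive if and only if every closed convex subset satisfying condition* c) *of Corollary 1, and not contained in a line, is weakly complete.*

**PROOF.** Let $U$ be reflexive and let $K$ be such a set. We may assume $0\in K$. The closed convex set $C=\{x:\|x\|\le1,\ \sigma_K(x)\le1\}$ spans $X$ by Corollary 1. So $C-C$ is a barrel, hence a neighbourhood of $0$.

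Every $\xi\in\widehat K$ is at most $1$ on $C$. It is also bounded below on $C$. Indeed, if $c_k\in C$ and $\xi(c_k)\le-4^k$, then $c=\sum_{k\ge1}2^{-k}c_k$ satisfies $\xi(c)\le1-2^k$ for every $k$, which is impossible. Thus $\xi\in U^{**}=U$, and $\widehat K=K$.

If $U$ is not reflexive, it contains a bounded basic sequence $(e_k)$ on which some $\varphi\in X$ is identically $1$ (see [16]). Let $K$ be the set of points of its closed span with nonnegative coordinates and $\varphi=1$. This set is bounded, closed and convex. It is not weakly complete, since $(e_k)$ has no weak cluster point.

Suppose $a_l,b_l\in K$ and $a_l+b_l$ converges. The coordinate sequences of these sums are nonnegative, and converge termwise to a sequence with the same total $2$. So they converge in $\ell^1$. The coordinate sequences of the $a_l$ are therefore relatively compact in $\ell^1$, and $(a_l)$ has a convergent subsequence. This gives c). ∎

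**REMARK.** If $U$ is a Banach lattice and $K=U_+$, then $\widehat K=U_+^{**}$. So $K$ is a face of $\widehat K$ exactly when $U$ is an ideal in $U^{**}$, that is, when the norm is order continuous [15, §2.4]. Choquet's formula thus holds throughout $L^1[0,1]_+$ and $(c_0)_+$, which are not weakly complete. It fails for some pair of closed convex subsets of $C[0,1]_+$.

**REMARK.** Assumption (H) cannot be omitted. Let $U$ be the subspace of countably supported elements of $\mathbb R^{\omega_1}$, and $K=U\cap[-1,1]^{\omega_1}$. Closures in this $\Sigma$-product are given by sequences, and $K$ is sequentially compact. So a), b) and c) of Corollary 1 hold. Yet $0$ is the midpoint of the constant functions $\pm1\in\widehat K\setminus K$.

## 4. Application to arbitrary families

In this section $U$ is a Banach space and $X=U^*$ carries its weak\* topology. Let $(f_t)_{t\in T}$ be any nonempty family in $\Gamma(X)$, and $f=\sup_tf_t$. For $x\in\operatorname{dom}f$, the active subgradients are replaced by their limits:

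$$M(x)=\bigcap_{\varepsilon>0}\operatorname{cl}_w\bigcup\{\partial_\varepsilon f_t(x):f_t(x)\ge f(x)-\varepsilon\}.$$

Here $\partial_\varepsilon$ is the $\varepsilon$-subdifferential and $\operatorname{cl}_w$ is weak closure in $U$. For a finite family, $M(x)$ is the union appearing in $(*)$. We write $\operatorname{bar}M$ for the set of barycentres of norm-Radon probability measures on $M$ with finite first moment.

The general formulas of [6], [13] take closed convex hulls before letting $\varepsilon\to0$. Limit sets like $M(x)$ are used in [8], where the simplest formulas assume continuity of $f$ at some point for a topology compatible with the duality. Barycentric representations without compactness go back to Edgar [11]; see also the $\mu$-compact sets of Protasov and Shirokov [17].

A closed convex set $K$ has a *bounded slice* if some set $\{u\in K:\langle z,u\rangle>\rho\}$ is nonempty and bounded. By convexity, this is equivalent to the existence of $z\in X$, $c\in\mathbb R$ and $\delta>0$ with

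$$\kappa(u):=c-\langle z,u\rangle\ge\delta\|u\|\qquad(u\in K).\tag{6}$$

Equivalently, $\sigma_K$ is norm continuous at some point.

A bounded closed convex set $L$ has the *Radon–Nikodým property* (RNP) if every vector measure $m$ on a probability space $(S,P)$, with $m(B)\in P(B)L$ for all measurable $B$, has a Bochner density. The density then takes values in $L$ almost everywhere. We say that $K$ has the RNP if all its bounded closed convex subsets do. It suffices to test the separable ones [4, Chapter 2].

**THEOREM 3.** *Let $K$ be a nonempty closed convex subset of a Banach space $U$. Consider all families in $\Gamma(X)$ whose envelope $f$ is bounded above by $\sigma_K$ plus a constant. The following are equivalent.*

a) *For every such family and every $x\in\operatorname{dom}f$,*

$$\partial f(x)=\operatorname{bar}M(x)+N(\operatorname{dom}f,x).\tag{7}$$

b) *For every such family and every $x\in\operatorname{dom}f$, $\partial f(x)\ne\emptyset$ implies $M(x)\ne\emptyset$.*

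c) *$K$ has a bounded slice, is a face of $\widehat K$, and has the RNP.*

**PROOF.** Clearly a) implies b).

*c) implies a).* The domains of $f^*$ and of all the $f_t^*$ lie in $K$. Put

$$E=\{(u,s):s\ge f_t^*(u)+f(x)-\langle x,u\rangle\text{ for some }t\},\qquad M_\varepsilon=\{u:(u,\varepsilon)\in E\}.$$

The lower bound for $s$ is the sum of the nonnegative numbers $f(x)-f_t(x)$ and $f_t^*(u)+f_t(x)-\langle x,u\rangle$. Hence $s\ge0$ on $E$, and $M(x)=\bigcap_\varepsilon\operatorname{cl}_wM_\varepsilon$. Since $M_\varepsilon\subset\partial_\varepsilon f(x)$, the inclusion $\supset$ in (7) follows.

Let $y\in\partial f(x)$. As $\operatorname{epi}f^*=\overline{\operatorname{co}}\bigcup_t\operatorname{epi}f_t^*$, there are finitely supported probabilities $\nu_k$ on $E$ whose barycentres tend to $(y,0)$. Let $\mu_k$ be their first marginals.

By (6), $\widehat K\subset U^{**}$ and $\kappa\ge\delta\|\cdot\|$ on $\widehat K$. Thus $\kappa$ is a continuous function on $\widehat K$ with compact sublevel sets. The integrals $\int\kappa\,d\mu_k$ are bounded, so the $\mu_k$ are uniformly tight. A subnet converges narrowly to a Radon probability $\mu$ on $\widehat K$, and $\int\kappa\,d\mu<\infty$. In particular $\mu$ has a barycentre $p\in\widehat K$. Since $\mu_k(M_\varepsilon)\to1$, the measure $\mu$ is carried by the closure of each $M_\varepsilon$ in $\widehat K$.

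For $w\in\operatorname{dom}f$ put $\varphi(\xi)=f(w)-f(x)-\xi(w-x)$. On $E$ we have $\varphi(u)\ge-s$, hence $\varphi^+(u)\le\varphi(u)+s$. Integration of a nonnegative continuous function is lower semicontinuous for narrow convergence, so

$$\varphi(p)\le\int\varphi^+d\mu\le\varphi(y).$$

Consequently $\zeta=y-p$ satisfies $\zeta(w-x)\le0$ for all $w\in\operatorname{dom}f$. As $\operatorname{dom}f$ contains the cone $b(K)$, we have $\zeta\le0$ on $b(K)$, and $y+\zeta\in\widehat K$. Now $y\in K$ is the midpoint of $p$ and $y+\zeta$. The face property gives $p\in K$, and so $\zeta\in N(\operatorname{dom}f,x)$.

It remains to place $\mu$ on $K$. By the face property again, $\int_B\xi\,d\mu\in\mu(B)K$ for every Borel set $B$. On the compact set $Z_R=\{\xi\in\widehat K:\kappa(\xi)\le R\}$, the RNP gives a Bochner density $G:Z_R\to K\cap Z_R$ of this vector measure. For each $w\in X$ we have $\langle w,G(\xi)\rangle=\xi(w)$ almost everywhere.

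The image of $\mu|_{Z_R}$ under $G$ is a norm-Radon measure on $K\cap Z_R$. It gives the same integrals as $\mu|_{Z_R}$ to all polynomials in the functions $\xi\mapsto\xi(w)$. By the Stone–Weierstrass theorem, the two measures coincide on $Z_R$. Letting $R\to\infty$, we see that $\mu$ is a norm-Radon measure on $K$. It is carried by $M(x)$, so $p\in\operatorname{bar}M(x)$.

*b) implies that $K$ has a bounded slice.* Suppose that it has none. We construct finite sets $A_k\subset K$ and a convergent sequence $y_k\in\operatorname{co}A_k$ such that

$$\bigcap_j\operatorname{cl}_w\bigcup_{k\ge j}A_k=\emptyset.\tag{8}$$

Suppose first that some nonempty relatively weakly open subset of $K$ is bounded. By convexity, $\|u\|\le c(1+|\pi u|)$ on $K$ for some constant $c$ and some continuous linear $\pi:U\to\mathbb R^m$. As $K$ has no bounded slice, separation shows that $K=\overline{\operatorname{co}}\{u\in K:\|u\|\ge k\}$ for every $k$. Choose finite sets $A_k$ of such points, and $y_k\in\operatorname{co}A_k$ tending to a fixed point of $K$. Then $\min_{A_k}|\pi|\to\infty$, which gives (8).

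Suppose next that all nonempty relatively weakly open subsets of $K$ are unbounded. Start with $A_0=\{y_0\}\subset K$ and $W_0=U$. Assume that $A_k$, $y_k$ and a weakly open set $W_k\supset A_k$ have been chosen. Each point of $A_k$ is in the weak closure of

$$\{u\in K\cap W_k:\|u\|>k+1\}.$$

By Mazur's theorem, there are a finite subset $A_{k+1}$ of this set and $y_{k+1}\in\operatorname{co}A_{k+1}$ with $\|y_{k+1}-y_k\|\le2^{-k}$. Choose a finite set $\Phi$ of unit vectors of $X$ such that $\sigma_\Phi>k+1$ on $A_{k+1}$, and put $W_{k+1}=W_k\cap\{\sigma_\Phi>k+1\}$. Every point of $\operatorname{cl}_wW_j$ has norm at least $j$, and $A_k\subset W_j$ for $k\ge j$. So (8) holds again.

Now consider the family $\langle\cdot,u\rangle-1/k$, for $k\ge1$ and $u\in A_k$. Its envelope satisfies $f\le\sigma_K$ and $f(0)=0$, and $\lim y_k\in\partial f(0)$. But $M(0)=\emptyset$ by (8). This contradicts b).

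*b) implies the other two properties.* Let $L\subset K$ be nonempty, bounded, closed, convex and separable. Then $\widehat L$ is compact. We claim:

(9) If $Z\subset\widehat L\setminus L$ is compact, no Radon probability on $Z$ has its barycentre in $L$.

The set $L$ is Lindelöf in its weak topology. Summing countably many Urysohn functions with suitable weights, we obtain a continuous $h:\widehat L\to[0,1]$ which vanishes on $Z$ and is positive on $L$. The envelope of the family $\langle\cdot,u\rangle-h(u)$, $u\in L$, is

$$f(x)=\max_{\xi\in\widehat L}\big(\xi(x)-h(\xi)\big)\ge\max_{\xi\in Z}\xi(x),$$

and $f(0)=0$. A barycentre as in (9) would belong to $\partial f(0)$. But $M(0)=\{u\in L:h(u)=0\}$ is empty. So (9) follows from b).

Applying (9) to two-point sets shows that $L$ is a face of $\widehat L$. Now let $C_1,C_2\subset K$ be closed and convex, and let $a_k+b_k\to y$ with $a_k\in C_1$ and $b_k\in C_2$. By (6) the two sequences are bounded, so they lie in a set $L$ as above. By Corollary 1, $(C_1\cap L)+(C_2\cap L)$ is closed, and hence $y\in C_1+C_2$. Corollary 1 now shows that $K$ is a face of $\widehat K$. (If $K$ lies in a line, this is trivial.)

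Next, $L$ is a Borel subset of $\widehat L$. Indeed, if $(u_l)$ is dense in $L$, then $L=\bigcap_j\bigcup_l\{\xi\in\widehat L:\|\xi-u_l\|\le1/j\}$. Let $\mu$ be a Radon probability on $\widehat L$ with barycentre in $L$. If $\mu(L)<1$, some compact $Z\subset\widehat L\setminus L$ has positive measure. The normalized restriction of $\mu$ to $Z$ has its barycentre in $L$ by the face property, contrary to (9). Thus $\mu(L)=1$.

Finally, let $m$ be a vector measure on $(S,P)$ with $m(B)\in P(B)L$. Passing to the Stone space of the measure algebra, we may assume that $S$ is compact, that $P$ is Radon with full support, and that every class in $L^\infty(P)$ has a unique continuous representative. Let $G(s)(x)$ be the value at $s$ of the continuous density of $\langle x,m\rangle$. Then $G:S\to\widehat L$ is continuous. The image of $P$ is a Radon probability with barycentre $m(S)\in L$, so $G$ takes values in the separable set $L$ almost everywhere. By Pettis's measurability theorem, $G$ is a Bochner density of $m$. Hence $L$, and therefore $K$, has the RNP. ∎

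In a reflexive space, these results give exact meanings to the two classes of sets compared in [19, Propositions 1 and 2].

**COROLLARY 3.** *Let $K$ be a closed convex subset of a reflexive Banach space, not contained in a line.*

a) *Formula (1) holds for all finite families of nonempty closed convex subsets of $K$ if and only if $K$ is weakly complete and pointed.*

b) *Formula (7) holds for all families considered in Theorem 3 if and only if $K$ is weakly locally compact and pointed.*

**PROOF.** Part a) follows from Corollaries 1 and 2. For b), a bounded slice gives $\widehat K\subset U^{**}=U$, and the RNP is automatic. So condition c) of Theorem 3 reduces to the continuity of $\sigma_K$ at some point. By [19, Proposition 1], this means that $K$ is weakly locally compact and pointed. ∎

**REMARK.** The three conditions in Theorem 3 c) are independent. The cone $\ell^2_+$ lacks only a bounded slice. The unit ball of $\ell^1$ lacks only the face property. The cone $L^1[0,1]_+$ lacks only the RNP. All three conditions hold for $\ell^1_+$ and for the positive trace class operators on a separable Hilbert space. Formula (7) therefore applies to these two cones, although in infinite dimensions neither is weakly complete.
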